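# When Can a Control Fixed in Advance Replace Feedback? A Dichotomy for Nonlinear Systems with Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine what is lost by choosing a control before the uncertainty is observed. The state lies in $\mathbb R^d$, $d\ge2$, and is subject to a random Lipschitz drift and to additive white noise $\sigma\,dW$. The controls are unconstrained and act through known vector fields that generate a dense Lie algebra, a generic property as soon as there are two inputs. We prove that deterministic controls approximate the state produced by every bounded Lipschitz feedback law with memory, uniformly in time and in probability, if and only if $\det\sigma=0$. For invertible $\sigma$, a state driven by a bounded adapted control term can be approximated exactly when that term is a function of time and of the current state. There is no obstruction to approximation in law. Consequently, chance-constrained problems with strict inequalities, bounded rewards and no control cost have the same value with and without feedback, provided that $\sigma$ is singular or the reward and constraint functions are deterministic.

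**Keywords** Probabilistic control · Chance constraints · Open-loop and feedback control · Ensemble controllability · Occupation measures

**Mathematics Subject Classification** 93E20 · 93B05 · 90C15 · 60H10

## 1 Introduction

In optimization under probabilistic constraints, the decision is usually taken before the random data are known [21]. In optimal control this means that a single deterministic input must serve all realizations of the system [13, 23]. For linear systems, van Ackooij, Henrion and Zidani [1] derived a Pontryagin principle for maximizing, or constraining, the resulting probability of success. They left nonlinear dynamics and an uncertain state operator for future study.

A question that precedes the optimality conditions is how much this model gives up in comparison with a controller that watches the state. For a linear system with known matrices it gives up a great deal, since a deterministic input moves the mean and leaves the fluctuations unchanged. We show that the answer is very different for generic nonlinear systems.

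It has long been known that fast oscillating inputs can have the effect of a feedback [20]. They produce motion along Lie brackets [17, 19], and this underlies the controllability theory of ensembles [2, 3] and of diffeomorphism groups [4, 15]. In that theory the uncertainty is a fixed parameter or initial state. A feedback controller, however, also responds to disturbances that arrive over time, and it remembers them. On the stochastic side, memoryless coefficients reproduce the one-time marginals of an Itô process [14], and uniformly bounded memoryless controls of a nondegenerate diffusion form a compact class [6]. These results do not tell which processes can be approximated path by path when the controls are unbounded.

We consider the system

$$
dx(t)=\Big[b(t,x(t),\omega)+\sum_{i=1}^m u_i(t)f_i(x(t))\Big]dt+\sigma\,dW_t,\qquad x(0)=x_0(\omega), \tag{1}
$$

in $\mathbb R^d$, $d\ge2$. The drift $b$ is random, adapted and Lipschitz in $x$, for instance $A(\omega)x+E(t,\omega)$. The matrix $\sigma$ is constant and may vanish. The control $u$ is deterministic and unconstrained. We assume that the fields $f_i$ generate a dense Lie algebra, which is a generic property for $m\ge2$ (Proposition 2.1). Call a process *reachable* if solutions of (1) converge to it uniformly in time, in probability. Our results are the following.

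* If $\det\sigma=0$, the closed-loop state of every bounded Lipschitz feedback law is reachable, even if that law uses the whole past and can push in every direction (Theorem 4.1).
* If $\det\sigma\neq0$, this is always false. A state with a bounded adapted control term is reachable if and only if that term depends only on time and on the current state (Theorem 4.2 and Corollary 4.3).
* If $\sigma\ne0$, every law on path space with the right initial marginal is a limit of laws of solutions of (1) (Theorem 4.4).
* For chance-constrained problems with strict inequalities, bounded rewards and no control cost, feedback does not improve the value if $\sigma$ is singular, or if the reward and constraint functions are deterministic. In the remaining case it can (Theorem 4.5).

The obstruction has an exact size. With $b=0$ and $\sigma=I$, a state that tracks $HW$, where $H$ is invertible, can carry a message with $M$ values if and only if $M\le|\det H|$ (Theorem 4.7).

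The positive results are obtained by writing the memory of the controller into the fine digits of one coordinate of the state. Using the state to transmit information is an idea that goes back to Witsenhausen [26]. The negative results rest on an estimate that is, to our knowledge, new. If a Markov diffusion stays close to its driving Brownian motion, then their occupation measures are close *in total variation*, however large the drift may be (Lemma 3.3). The proof combines harmonic coordinates and the area formula with a positivity argument due to Allard [5], also used in [9].

Our results concern approximation. We give no bound on the size of the controls, and we do not treat bounded control sets, uncertain fields $f_i$ or state-dependent $\sigma$.

Section 2 sets up the problem. Section 3 develops the two main tools. Section 4 contains the theorems, their consequences for chance constraints, and two examples.

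## 2 Formulation of the Problem

Let $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfy the usual conditions and carry a $d$-dimensional Brownian motion $W$. The initial state $x_0$ is $\mathcal F_0$-measurable, $\sigma$ is a $d\times d$ matrix, and $f_1,\dots,f_m$ are smooth vector fields on $\mathbb R^d$. We write $\mathcal C=C([0,T];\mathbb R^d)$, and $\|\cdot\|$ for the supremum norm on $[0,T]$. The canonical basis is $e_1,\dots,e_d$. For vector fields, $[Y,Y']=DY'\,Y-DY\,Y'$, and $Y\varphi$ is the derivative of a function $\varphi$ along $Y$. The variable $\omega$ is mostly omitted.

The first hypothesis below is in force throughout. The second is invoked when needed.

$(\mathbf H_b)$ For each $x$, the process $b(\cdot,x)$ is adapted and càdlàg. There is an adapted càdlàg process $\Lambda$ such that $|b(t,0)|\le\Lambda_t$ and $|b(t,x)-b(t,y)|\le\Lambda_t|x-y|$.

$(\mathbf H_f)$ We have $d\ge2$, and the Lie algebra generated by $f_1,\dots,f_m$ is dense in $C(\mathbb R^d;\mathbb R^d)$ for uniform convergence on compact sets.

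For $u\in L^2([0,T];\mathbb R^m)$, equation (1) is an integral equation for each $\omega$. Its solution is denoted by $x^u$. If it explodes, we set $\|x^u-X\|=\infty$ for every path $X$.

**Definition 2.1** A *feedback law* is a bounded measurable map $k:[0,T]\times\mathcal C\to\mathbb R^d$ such that, for some constant $L$,
$$|k(t,x)-k(t,y)|\le L\sup_{s\le t}|x(s)-y(s)|.$$
Its *closed-loop state* $X^k$ is the solution of
$$dX_t=[b(t,X_t)+k(t,X)]\,dt+\sigma\,dW_t,\qquad X_0=x_0.$$

Such a controller knows the past of the state and is not confined to the directions $f_i$.

**Definition 2.2** A continuous process $X$ belongs to $\mathcal R_{\rm ol}$ if for every $\varepsilon>0$ there is a deterministic control $u$ with
$$\mathbb P(\|x^u-X\|\le\varepsilon)\ge1-\varepsilon .$$
The set $\mathcal R_{\rm fb}$ is defined in the same way, with $X^k$ in place of $x^u$.

Both sets are closed under uniform convergence in probability. By Gronwall's inequality, smooth controls suffice to define $\mathcal R_{\rm ol}$. Cutting off the $f_i$ outside large balls then shows that $\mathcal R_{\rm ol}\subset\mathcal R_{\rm fb}$.

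We shall often truncate the drift. Let $\pi_R$ be the projection onto the ball of radius $R$, let $\theta_R=\inf\{t:\Lambda_t>R\}$, and put, for a given continuous process $X$,

$$
b^R(t,x)=\mathbf 1_{\{t<\theta_R\}}\,b(t,\pi_Rx),\qquad \Omega_R=\{\|\Lambda\|\le R,\ \|X\|\le R-1\}. \tag{2}
$$

The drift $b^R$ is bounded and Lipschitz with deterministic constants. On $\Omega_R$ it agrees with $b$ along all paths within distance $1$ of $X$, and $\mathbb P(\Omega_R)\to1$ as $R\to\infty$.

To state the control problems, let $\mathcal T\subset[0,T]$ be compact and nonempty. Let $\ell,\Psi:[0,T]\times\mathbb R^d\times\Omega\to\mathbb R$ be continuous in $(t,x)$ and measurable in $\omega$, with $\ell$ bounded. Set

$$
\mathcal J_1(x)=\mathbb P\big[\Psi(t,x(t),\cdot)<0\ \ \forall t\in\mathcal T\big],\qquad 
\mathcal J_2(x)=\mathbb E\int_0^T\ell(t,x(t),\cdot)\,dt .
$$

An exploding path counts as a failure and earns the reward $T\inf\ell$. In analogy with [1], we consider

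$$
(\mathcal P_0)\quad\text{Maximize }\mathcal J_1+\mathcal J_2,\qquad\qquad
(\mathcal P_1)\quad\text{Maximize }\mathcal J_2\ \text{ subject to }\ \mathcal J_1>c .
$$

Each problem has an *open-loop value*, the supremum over the states $x^u$, and a *feedback value*, the supremum over the states $X^k$.

Density hypotheses like $(\mathbf H_f)$, and families that satisfy them, appear in [4, 8, 15]. We check that the hypothesis is the typical case. Let $\mathfrak X$ be the Fréchet space of smooth vector fields on $\mathbb R^d$.

**Proposition 2.1** *Let $d,m\ge2$. Then $(\mathbf H_f)$ holds on a residual subset of $\mathfrak X^m$. If $f_1$ is fixed and has no zero, it holds for a residual set of $f_2\in\mathfrak X$.*

**Proof** We may take $m=2$. Let $\overline{\mathcal L}$ be the closure of the generated Lie algebra, and let $V\in\mathfrak X$ have compact support. For each $n$, the condition that some Lie polynomial in $(f_1,f_2)$ be at distance less than $1/n$ from $V$ on the ball of radius $n$ is open. Hence $V\in\overline{\mathcal L}$ is a $G_\delta$ condition.

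We claim that if $f_1$ has no zero on $\operatorname{supp}V$, this condition holds for a residual set of $f_2$. Since $\overline{\mathcal L}$ is a vector space, we may assume that $V$ is supported in a flow box $O$, on which there is a function $\varphi$ with $f_1\varphi=1$. Take $\chi\in C_c^\infty(O)$ equal to $1$ on $\operatorname{supp}V$, and $c>\sup|V\varphi|$. Then
$$V=(Y_1\varphi)Y_1-(Y_2\varphi)Y_2,\qquad Y_1=\frac{\chi\,(V+cf_1)}{\sqrt{c+V\varphi}},\quad Y_2=\sqrt c\,\chi f_1 .$$
So we may assume that $V=(Y\varphi)Y$, with $Y$ compactly supported in $O$.

Given $f_2$ and $j\ge1$, put $f_2^\lambda=f_2+\lambda^{-j}\sin(\lambda\varphi)Y$. This tends to $f_2$ in $C^{j-1}$ as $\lambda\to\infty$. If $N>j$ is a multiple of $4$, then
$$P:=\lambda^{j-N}\operatorname{ad}_{f_1}^Nf_2^\lambda=\sin(\lambda\varphi)Y+r,\qquad P':=\lambda^{-1}[f_1,P]=\cos(\lambda\varphi)Y+r'.$$
On compact sets, $r$ and $r'$ are $O(1/\lambda)$ and their first derivatives are $O(1)$. Therefore $-\lambda^{-1}[P,P']\to(Y\varphi)Y$ locally uniformly. As $j$ is arbitrary, each of the open conditions above is dense, and the claim follows.

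For every ball with rational center and radius, choose countably many smooth fields $V$ with compact support in it, uniformly dense among such fields. The claim and a partition of unity give the second assertion.

For each of these $V$ and for $i=1,2$, the condition "$f_i$ has a zero on $\operatorname{supp}V$, or $V\in\overline{\mathcal L}$" defines a dense $G_\delta$ set of pairs. So does the absence of common zeros, because the image of $(f_1,f_2):\mathbb R^d\to\mathbb R^{2d}$ is negligible. A pair in all these sets satisfies $(\mathbf H_f)$, again by a partition of unity. □

In particular, a linear control term $Bu$ with at least two columns, the first one nonzero, satisfies $(\mathbf H_f)$ after an arbitrarily small perturbation of its second column in $\mathfrak X$.

**Example 2.1** (*Two inputs in the plane*) Let $f_1=\partial_1$ and $f_2=x_2^2\,\partial_1+(x_1^2+x_2^4)\,\partial_2$. Brackets with $\partial_1$ give $x_1\partial_2$ and $\partial_2$. Brackets with $\partial_2$ then give $x_2\partial_1+2x_2^3\partial_2$, $x_2^2\partial_2$ and $x_2\partial_2$. The last field separates the two terms of the first. The Lie algebra thus contains all affine fields and all $x_2^n\partial_2$. Its homogeneous elements of degree $n$ form a space invariant under $GL_2^+(\mathbb R)$, which therefore contains $(p\cdot x)^nv$ whenever $p\cdot v\ne0$. Hence all polynomial fields are generated, and $(\mathbf H_f)$ holds.

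## 3 Resets and Occupation Measures

### 3.1 Realization of Resets by Deterministic Controls

We first show that a short pulse can apply an arbitrary Borel map to the state without making a long excursion. Approximation of maps by diffeomorphisms is studied in [7], and the method of compressing and then moving clusters is used in [18, 22].

**Lemma 3.1** *Assume $(\mathbf H_f)$. Let $\mu$ be a probability measure on $\mathbb R^d$, let $g:\mathbb R^d\to\mathbb R^d$ be Borel, and let $\eta>0$. There are a compact set $K$ with $\mu(K)>1-\eta$ and a bounded control $v$ on $[0,1]$ such that, for $x\in K$, the solution of $\dot y=\sum_iv_if_i(y)$, $y(0)=x$, satisfies*
$$|y(1)-g(x)|\le\eta,\qquad \sup_{s\le1}|y(s)-x|\le|g(x)-x|+\eta .$$

**Proof** Apply Lusin's theorem, take a fine grid whose faces are $\mu$-negligible, and remove a thin neighbourhood of the faces. We obtain $K=K_1\cup\dots\cup K_N$ with $\mu(K)>1-\eta$, where the nonempty compact sets $K_i$ lie in disjoint open cubes of diameter less than $\eta/6$, and $g$ oscillates by less than $\eta/6$ on each $K_i$.

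Pick $p_i\in K_i$. Choose successively new points $q_i$ within $\eta/6$ of $g(p_i)$, off all lines through two points already chosen. This is possible because $d\ge2$. The segment $[p_i,q_i]$ then contains none of the other $2N-2$ points. For small $r<\eta/6$, there is a smooth compactly supported field $V_i$ that equals $q_i-p_i$ on the $r$-neighbourhood of this segment and vanishes on the $r$-balls around the other points. Let $V_0$ be a smooth compactly supported field equal to $-\lambda(x-p_i)$ near the convex hull of each $K_i$.

Follow $V_0,V_1,\dots,V_N$ for one unit of time each. For large $\lambda$, the set $K_i$ is first contracted into $B(p_i,r)$ inside its cube, and this ball is later translated onto $B(q_i,r)$. Both estimates hold with $5\eta/6$ in place of $\eta$.

By $(\mathbf H_f)$ and Gronwall's inequality, applied with the Lipschitz constant of $V_i$, each of these flows is approximated on compact sets by the flow of an element of the Lie algebra. We now use the Lie extension theorem [3, Theorem 3]; see also [19]. It states that, for smooth fields bounded together with all derivatives, the flow of a linear combination of iterated brackets is approximated by control flows, uniformly on compact sets and uniformly in time. We apply it after cutting off the $f_i$ outside a ball that the trajectories do not leave. Concatenation and a rescaling of time finish the proof. □

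**Definition 3.1** Let $0=s_0<\dots<s_N<T$, and let $g_0,\dots,g_N$ be Borel maps of $\mathbb R^d$. The associated *reset process* $Z$ is the càdlàg process that solves (1) with $u=0$ between the times $s_j$, with
$$Z(0-)=x_0,\qquad Z(s_j)=g_j(Z(s_j-)).$$

**Proposition 3.1** *Assume $(\mathbf H_f)$. Let $Z$ be a reset process and $J=\max_j|Z(s_j)-Z(s_j-)|$. For every $\eta>0$ there is a deterministic control $u$ with*
$$\mathbb P(\|x^u-Z\|\le2J+\eta)\ge1-\eta .$$
*In particular, if $X$ is continuous, $X_0=x_0$, and reset processes converge to $X$ uniformly in probability, then $X\in\mathcal R_{\rm ol}$.*

**Proof** Put $s_{N+1}=T$. We show by induction on $j$ that for every $\eta>0$ there is a control on $[0,s_j]$ such that, with probability at least $1-\eta$,
$$|x^u-Z|\le2J+\eta\ \text{ on }[0,s_j),\qquad |x^u(s_j)-Z(s_j-)|\le\eta .$$
The case $j=0$ is trivial.

For the induction step, apply Lemma 3.1 to $g_j$ and to the law of $Z(s_j-)$, with a tolerance $\eta'$. Use the control $h^{-1}v((t-s_j)/h)$ on $[s_j,s_j+h]$, and zero afterwards. Suppose first that the state at time $s_j$ is exactly $Z(s_j-)$. As $h\to0$, the contributions of $b$ and $W$ during the pulse tend to zero for each $\omega$. Hence, on $\{Z(s_j-)\in K\}$, the rescaled state converges uniformly to the curve of Lemma 3.1.

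For small $h$, with probability at least $1-2\eta'$, the distance to $Z$ is therefore at most $2J+2\eta'$ during the pulse, and at most $2\eta'e^{T\|\Lambda\|}$ from then until $s_{j+1}$. Fix $\eta'$, and then $h$, so that the required estimates hold with $\eta/2$. For this fixed control, the solution depends continuously on its starting point. It remains to use the induction hypothesis with a sufficiently small tolerance.

The last assertion follows from $J\le2\|Z-X\|$. □

A first consequence is a version of the classical averaging principle.

**Corollary 3.2** *Assume $(\mathbf H_f)$. If a feedback law has the form $k(t,x)=a(t,x(t))$, then $X^k\in\mathcal R_{\rm ol}$.*

**Proof** Take $s_j=jT/n$ and $g_j(x)=x+\int_{s_j}^{s_{j+1}}a(t,x)\,dt$. By Gronwall's inequality, these reset processes converge uniformly to $X^k$ for each $\omega$. □

### 3.2 An Estimate Independent of the Drift

The *occupation measure* of a process $Y$ on $[0,1]$ is the probability measure
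$$\mu_Y(A)=\mathbb E\int_0^1\mathbf 1_A(t,Y_t)\,dt,\qquad A\subset[0,1]\times\mathbb R^d .$$
The density of $\mu_W$ is the heat kernel $\Gamma(t,x)=(2\pi t)^{-d/2}e^{-|x|^2/2t}$, which we extend by zero to $t\le0$. We need the weak type estimate for parabolic singular integrals ([10]; see also [24, Chapter I, §5]). For smooth $g$ that is integrable together with its derivatives and has bounded support in time,

$$
\big|\{|\partial_i\partial_j(\Gamma*g)|>\lambda\}\big|\le C_d\,\lambda^{-1}\|g\|_{L^1(\mathbb R^{1+d})}. \tag{3}
$$

**Lemma 3.2** *Let $Y^n_t=y_n+\int_0^tK^n_s\,dW_s$, where $y_n\in\mathbb R^d$, $y_n\to0$ and $\mathbb E\int_0^1|K^n_s-I|^2ds\to0$. Then $\mu_{Y^n}\to\mu_W$ in total variation.*

**Proof** Set $K^n=I$ after time $1$, and let $\nu_n$ be the occupation measure of $Y^n$ over $[0,\infty)$. Define signed measures by
$$m^n_{ij}(A)=\tfrac12\,\mathbb E\int_0^1\big(K^n_t(K^n_t)^\top-I\big)_{ij}\,\mathbf 1_A(t,Y^n_t)\,dt .$$
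The sum $\delta_n$ of their total variations tends to zero.

For $\phi\in C_c^\infty(\mathbb R^{1+d})$, the function $\psi(t,x)=\int_0^\infty\mathbb E\,\phi(t+s,x+W_s)\,ds$ solves $(\partial_t+\frac12\Delta)\psi=-\phi$. Itô's formula gives
$$\int\phi\,d\nu_n=\psi(0,y_n)+\sum_{i,j}\int\partial_i\partial_j\psi\,dm^n_{ij}.$$
In the sense of distributions, this says that
$$\nu_n=\Gamma_n+\sum_{i,j}\partial_i\partial_j(\Gamma*m^n_{ij}),\qquad \Gamma_n(t,x)=\Gamma(t,x-y_n).$$
Convolve with a nonnegative mollifier of radius $\kappa$, and write the result as $\nu_n^\kappa=\Gamma_n^\kappa+r_n^\kappa$. By (3), $|\{|r_n^\kappa|>\lambda\}|\le C\delta_n/\lambda$, uniformly in $\kappa$. Since $\nu_n^\kappa\ge0$,
$$\nu_n^\kappa\ge\Gamma_n^\kappa-\min\{\Gamma_n^\kappa,|r_n^\kappa|\}.$$

Fix $B=(\eta,1)\times\{|x|<1/\eta\}$. For $\kappa<\eta/2$, the functions $\Gamma_n^\kappa$ are bounded on $B$ by a constant depending only on $\eta$ and $d$. Hence
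$$\int_B\min\{\Gamma_n^\kappa,|r_n^\kappa|\}\le\inf_{\lambda>0}\big(\lambda|B|+C_\eta\delta_n/\lambda\big)\le C'_\eta\sqrt{\delta_n}.$$
Test against continuous functions with values in $[0,1]$ and compact support in $B$, and let $\kappa\to0$. By regularity of measures, $\nu_n(A)\ge\int_A\Gamma_n-C'_\eta\sqrt{\delta_n}$ for all Borel sets $A\subset B$. Thus, uniformly over Borel sets $A\subset[0,1]\times\mathbb R^d$,
$$\mu_{Y^n}(A)\ge\mu_W(A)-\mu_W(B^c)-o(1).$$
Both measures are probabilities, and $\mu_W(B^c)\to0$ as $\eta\to0$. The assertion follows. □

In the rest of this section, $F(t,x)$ is a deterministic smooth field, bounded together with its derivatives. We consider the Markov diffusion

$$
dy_t=F(t,y_t)\,dt+dW_t . \tag{4}
$$

**Lemma 3.3** *For every invertible matrix $H$ and every $\varepsilon>0$, there is $\delta=\delta(H,\varepsilon)\in(0,1)$, independent of $F$, with the following property. If $y$ solves (4) on $[0,1]$, $y_0=0$, and*
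$$\mathbb P\Big(\sup_{t\le1}|y_t-HW_t|>\delta\Big)\le\delta,$$
*then $\mu_y(A)\le|\det H|\,\mu_{HW}(A)+\varepsilon$ for all Borel sets $A$.*

**Proof** Otherwise there are diffusions $y^n$ of the form (4) that converge to $HW$ uniformly in probability, and sets $A_n$ that violate the inequality. By truncation and a diagonal argument, there are smooth compactly supported maps $\chi_n$ such that $\chi_n(y^n_1)\to W_1$ in $L^2$.

Let $v_n(t,x)$ be the expectation of $\chi_n(y_1^n)$ for the diffusion started from $x$ at time $t$. This is a classical solution of the backward Kolmogorov equation, with bounded spatial derivatives. Hence
$$Y^n_t:=v_n(t,y^n_t)=v_n(0,0)+\int_0^tD_xv_n(s,y^n_s)\,dW_s .$$
Itô's isometry gives
$$|v_n(0,0)|^2+\mathbb E\int_0^1|D_xv_n(s,y^n_s)-I|^2\,ds=\mathbb E|Y^n_1-W_1|^2\to0 .$$
By Lemma 3.2, $\mu_{Y^n}\to\mu_W$ in total variation. Moreover, $Y^n-H^{-1}y^n\to0$ uniformly in probability.

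Choose $B=(\eta,1)\times\{|x|<1/\eta\}$ with $\mu_{HW}(B)>1-\varepsilon/2$. If $\eta_n\to0$ slowly enough, the sets
$$G_n=\big\{(t,x)\in B:\ |\det D_xv_n(t,x)|\le1+\eta_n,\ \ |v_n(t,x)-H^{-1}x|\le\eta_n\big\}$$
satisfy $\mu_{y^n}(G_n)>1-\varepsilon/2$ for large $n$. Put $\hat v_n(t,x)=(t,v_n(t,x))$. For every compact $A\subset A_n\cap G_n$, the area formula yields

$$
\begin{aligned}
\mu_{y^n}(A)&\le\mu_{Y^n}(\hat v_n(A))\le\int_{\hat v_n(A)}\Gamma+o(1)\\
&\le\int_A\Gamma(t,v_n(t,x))\,|\det D_xv_n(t,x)|\,dx\,dt+o(1)\\
&\le\int_A\Gamma(t,H^{-1}x)\,dx\,dt+o(1)=|\det H|\,\mu_{HW}(A)+o(1).
\end{aligned}
$$

Injectivity of $\hat v_n$ is not needed for this inequality. The errors are uniform in $A$, because $B$ is bounded and $\Gamma$ is bounded and uniformly continuous on $\{t\ge\eta\}$. By inner regularity, $\mu_{y^n}(A_n)\le|\det H|\,\mu_{HW}(A_n)+\varepsilon/2+o(1)$, a contradiction. □

We shall use the lemma in a rescaled form. Let $\mathbb P_{t,x}$ refer to (4) started from $x$ at time $t$. Given $H$, $\varepsilon$ and $0\le t<t+h<T$, call $x$ *good* if

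$$
\mathbb P_{t,x}\Big(\sup_{s\le h}|y_{t+s}-x-H(W_{t+s}-W_t)|>\delta\sqrt h\Big)\le\delta,\qquad \delta=\delta(H,\varepsilon). \tag{5}
$$

**Corollary 3.3** *Let $\Theta\in[0,1]$ be a measurable functional of the path of $y$ on $[t+h,T]$. Put*
$$\phi(s,x)=\mathbb E_{s,x}\Theta,\qquad \bar\phi(x)=\frac1h\int_0^h\mathbb E\,\phi(t+s,x+HW_s)\,ds .$$
*Then $\bar\phi$ is Lipschitz with a constant $C_H/\sqrt h$ independent of $F$ and $\Theta$, and at every good point*
$$\phi(t,x)\le|\det H|\,\bar\phi(x)+\varepsilon .$$
*If $H=I$, then $|\phi(t,x)-\bar\phi(x)|\le\varepsilon$ at every good point.*

**Proof** The gradient of the density of $HW_s$ has $L^1$ norm $O(s^{-1/2})$, which gives the Lipschitz bound. By the Markov property,
$$\phi(t,x)=\frac1h\int_0^h\mathbb E_{t,x}\,\phi(t+s,y_{t+s})\,ds .$$
Apply Lemma 3.3 to $h^{-1/2}(y_{t+hs}-x)$, $s\in[0,1]$, and to the superlevel sets of $\phi$, and integrate over the levels. For $H=I$, do the same with $1-\Theta$. □

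## 4 Analysis of the Control Problem

### 4.1 Degenerate Noise

One direction free of white noise is enough to store the memory of any feedback law. The random drift may still act in that direction.

**Theorem 4.1** *Assume $(\mathbf H_b)$, $(\mathbf H_f)$ and $\det\sigma=0$. Then $\mathcal R_{\rm ol}=\mathcal R_{\rm fb}$. That is, for every feedback law $k$ and every $\varepsilon>0$, there is a smooth deterministic control $u$ such that*
$$\mathbb P\Big(\sup_{t\le T}|x^u(t)-X^k_t|\le\varepsilon\Big)\ge1-\varepsilon .$$

**Proof** Let $X=X^k$. By (2), we may assume that $|b|$ and the Lipschitz constant of $b$ are bounded by a number $\Lambda$. After an orthogonal change of coordinates, the last component of $w=\sigma W$ vanishes. Write $x=(x',x_d)$. By Proposition 3.1, it suffices to construct reset processes that converge to $X$.

*Step 1: the code.* For $n\ge T$, put
$$\tau=T/n,\qquad t_j=j\tau,\qquad \mathbb G=\tau^2\mathbb Z^d\cap[-n,n]^d .$$
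Let $Q$ be a Borel nearest-point map onto $\mathbb G$. Number the sequences $(\xi_0,\dots,\xi_j)$ in $\mathbb G$, $0\le j<n$, by $0,\dots,N-1$, and set $\rho=\tau^2/N$. The sequence with number $\lambda$ is assigned the *code point*

$$
\xi_j+\lambda\rho\,e_d\ \in\rho\mathbb Z^d . \tag{6}
$$

This point lies within $\tau^2$ of $\xi_j$. Its last coordinate, divided by $\rho$, is congruent to $\lambda$ modulo $N$, and so determines the whole sequence. Finally, choose $s>0$ with $\tau/s\in\mathbb N$ and $\Lambda s<\rho/2$.

*Step 2: the resets.* Resets take place at the multiples of $s$ in $[0,T)$. At time $0$, put $\xi_0=Q(x_0)$ and move to the code point of $(\xi_0)$.

Suppose that $Z(t_j)$ is the code point of $(\xi_0,\dots,\xi_j)$, with last coordinate $c$. At each reset time in $(t_j,t_{j+1})$, round the last coordinate to the nearest multiple of $\rho$, and leave the others unchanged. In time $s$ the last coordinate moves by less than $\rho/2$, so it always returns to $c$.

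At time $t_{j+1}<T$, let $z=Z(t_{j+1}-)$. Rounding $z_d$ recovers $c$, and hence $(\xi_0,\dots,\xi_j)$. We also know

$$
z'=\xi_j'+\int_{t_j}^{t_{j+1}}b'(t,Z(t))\,dt+w'_{t_{j+1}}-w'_{t_j},\qquad
q:=\frac{z_d-c}{s}=\frac1s\int_{t_{j+1}-s}^{t_{j+1}}b_d(t,Z(t))\,dt. \tag{7}
$$

Let $\xi^j\in\mathcal C$ interpolate $\xi_0,\dots,\xi_j$ linearly at $t_0,\dots,t_j$ and be constant afterwards. Set

$$
\xi_{j+1}=Q\Big((z',\ \xi_{j,d}+\tau q)+\int_{t_j}^{t_{j+1}}k(t,\xi^j)\,dt\Big), \tag{8}
$$

and move to the code point of $(\xi_0,\dots,\xi_{j+1})$. This reset is a Borel function of $z$ alone. Points that do not decode to a sequence of length $j+1$ are left fixed.

*Step 3: convergence.* Fix $\omega$. As long as the arguments of $Q$ lie in $[-n,n]^d$, the rounding errors are $O(\tau^2)$, and (7)–(8) bound these arguments by $|x_0|+\|w\|+C$. For large $n$ they therefore never leave that cube.

Put $E_j=\max_{i\le j}|\xi_i-X_{t_i}|$. Let $\mathfrak m_n$ be the sum of $\tau$ and the moduli of continuity of $X$ and $w$ at scale $\tau$. For $t\in[t_j,t_{j+1})$,

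$$
|Z(t)-X_t|+\sup_{r\le t}|\xi^j(r)-X_r|\le2E_j+C\mathfrak m_n . \tag{9}
$$

Let $o_j$ be the oscillation of $t\mapsto b_d(t,X_t)$ on $[t_j,t_{j+1}]$. Comparing (7)–(8) with the equation for $X$, we obtain
$$E_{j+1}\le(1+C\tau)E_j+C\tau\mathfrak m_n+\tau o_j .$$
The function $b_d(\cdot,X)$ is càdlàg, hence Riemann integrable, so $\sum_j\tau o_j\to0$. The discrete Gronwall inequality gives $\max_jE_j\to0$. By (9), $\|Z-X\|\to0$ as $n\to\infty$. □

### 4.2 Nondegenerate Noise

When the noise acts in all directions, a state that follows it has no room left for a memory.

**Theorem 4.2** *Assume $(\mathbf H_b)$ and $\det\sigma\ne0$. Let $X$ be an adapted process of the form*
$$X_t=x_0+\int_0^t\big[b(s,X_s)+\alpha_s\big]\,ds+\sigma W_t,$$
*where $\alpha$ is jointly measurable and $\int_0^T|\alpha_s|\,ds<\infty$ almost surely.*

*(a) For arbitrary smooth fields $f_i$, if $X\in\mathcal R_{\rm ol}$, then there is a Borel function $a$ such that $\alpha_t=a(t,X_t)$, $dt\otimes\mathbb P$-almost everywhere.*

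*(b) Conversely, if $(\mathbf H_f)$ holds and $\alpha_t=a(t,X_t)$ with $a$ bounded and Borel, then $X\in\mathcal R_{\rm ol}$.*

**Proof** A linear change of variables reduces both parts to $\sigma=I$.

(a) Put $V_t=\int_0^t\alpha_s\,ds$. By Fubini's theorem, for almost every $t\in(0,T)$ the path $V$ is almost surely differentiable at $t$, with derivative $\alpha_t$. Fix such a $t$. Being a left derivative, $\alpha_t$ is $\mathcal F_t$-measurable. We show that $\psi(\alpha_t)$ is a function of $X_t$ for every continuous $\psi:\mathbb R^d\to[0,1]$.

Let $\varepsilon>0$ and $\delta=\delta(I,\varepsilon)$. Choose $R$ in (2) with $\mathbb P(\Omega_R^c)\le\varepsilon\delta$. Take smooth controls $u^n$ with $x^{u^n}\to X$. Let $\chi$ be a smooth cutoff equal to $1$ on the ball of radius $R$, and put
$$F_n(s,x)=\chi(x)\sum_iu^n_i(s)f_i(x).$$
Let $x^n$ solve the state equation with drift $b^R+F_n$, and set $V^n_s=\int_0^sF_n(r,x^n_r)\,dr$. On $\Omega_R$ we have $x^n\to X$ uniformly in probability. By the equation, the same holds for $V^n\to V$.

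We remove the random drift on a short interval $[t,t+2h]$. Let
$$D_n=\exp\Big(-\int_t^{t+2h}b^R(s,x^n_s)\cdot dW_s-\frac12\int_t^{t+2h}|b^R(s,x^n_s)|^2ds\Big).$$
By Girsanov's theorem, under $D_n\mathbb P$ and conditionally on $\mathcal F_t$, the path of $x^n$ on this interval is the diffusion (4) with $F=F_n$, started from $x^n_t$. Also $\mathbb E[(D_n-1)^2\mid\mathcal F_t]\le C_R^2h$. Thus every functional $\Theta\in[0,1]$ of the path on this interval satisfies

$$
\big|\mathbb E[\Theta(x^n)\mid\mathcal F_t]-\mathbb E^n_{t,x^n_t}\Theta\big|\le C_R\sqrt h, \tag{10}
$$

where the superscript $n$ refers to the drift $F_n$.

Apply (10) first to
$$\Theta_n(y)=\psi\Big(\frac1h\int_{t+h}^{t+2h}F_n(r,y_r)\,dr\Big),$$
and let $\phi_n,\bar\phi_n$ be the corresponding functions of Corollary 3.3, with $H=I$. On $\Omega_R$, the variable $\Theta_n(x^n)$ tends in probability to $\psi((V_{t+2h}-V_{t+h})/h)$. This in turn tends to $\psi(\alpha_t)$ as $h\to0$. Since $\psi(\alpha_t)$ is $\mathcal F_t$-measurable,

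$$
\limsup_{h\to0}\ \limsup_{n\to\infty}\ \mathbb E\,|\phi_n(t,x^n_t)-\psi(\alpha_t)|\le\varepsilon . \tag{11}
$$

Next apply (10) to the indicator of the event in (5). For $H=I$, this event is $\{\sup_{s\le h}|\int_t^{t+s}F_n(r,y_r)dr|>\delta\sqrt h\}$. Markov's inequality gives
$$\mathbb P(x^n_t\text{ is not good})\le\frac1\delta\Big[\mathbb P\Big(\sup_{s\le h}|V^n_{t+s}-V^n_t|>\delta\sqrt h\Big)+C_R\sqrt h\Big].$$
Almost surely, $\sup_{s\le h}|V_{t+s}-V_t|=O(h)$. The same iterated upper limit of the right-hand side is therefore at most $\mathbb P(\Omega_R^c)/\delta\le\varepsilon$.

At good points, $|\phi_n(t,\cdot)-\bar\phi_n|\le\varepsilon$. For fixed $h$, the functions $\bar\phi_n$ have a common Lipschitz constant, so that
$$\limsup_{n\to\infty}\mathbb E\,|\bar\phi_n(x^n_t)-\bar\phi_n(X_t)|\le\varepsilon .$$
Together with (11), these estimates yield $h$ and $n$ with
$$\mathbb E\,|\psi(\alpha_t)-\bar\phi_n(X_t)|\le5\varepsilon .$$
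The functions of $X_t$ form a closed subspace of $L^1$. Hence $\psi(\alpha_t)$ belongs to it, and $\alpha_t$ is almost surely a function of $X_t$.

To obtain a jointly Borel function, condition the componentwise arctangent of $\alpha$ on the map $(t,\omega)\mapsto(t,X_t(\omega))$, under $dt\otimes\mathbb P$. By Fubini's theorem, the result is a version of $\mathbb E[\arctan\alpha_t\mid X_t]=\arctan\alpha_t$ for almost every $t$. This proves (a).

(b) By Corollary 3.2, it suffices to approximate $X$ by closed-loop states of Lipschitz memoryless laws. We use the method of Zvonkin and Veretennikov [25, 28].

Fix $R$, and let $\theta$ be the minimum of $T$, $\theta_R$ and the first time at which $|X|\ge R$. Up to time $\theta$ we may replace $b$ by $b^R$ and $a$ by $a\mathbf 1_{\{|x|\le R\}}$. Let $a_n$ be spatial mollifications of $a$, and let $X^n$ be the corresponding states. In view of (2), it is enough to show that $\sup_{t\le\theta}|X^n_t-X_t|\to0$ in probability.

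Fix $p>2(d+1)$, so that $a_n\to a$ in $L^p([0,T]\times\mathbb R^d)$. We use three standard facts.

* For large $\lambda$, the equation $\partial_tU+\frac12\Delta U+(a\cdot\nabla)U-\lambda U=-a$, $U(T)=0$, has a solution $U\in W^{1,2}_p$ with $|DU|\le1/2$ [11].
* There is $G\in L^p$, a multiple of the spatial maximal function of $|D^2U|$, such that $|DU(t,x)-DU(t,y)|\le|x-y|\,(G(t,x)+G(t,y))$ for $(t,x),(t,y)$ outside a null set [27].
* An Itô process $Y$ with bounded drift and identity diffusion satisfies Krylov's estimate $\mathbb E\int_0^T|g(t,Y_t)|\,dt\le C\|g\|_{L^{p/2}}$, and Itô's formula holds along $Y$ for functions in $W^{1,2}_p$ [16, Chapter 2].

Let $\Phi(t,x)=x+U(t,x)$. Then
$$d\Phi(t,X^n_t)=\lambda U\,dt+D\Phi\,\big[(b+a_n-a)\,dt+dW_t\big],$$
with all coefficients evaluated at $(t,X^n_t)$. Up to time $\theta$, the same identity holds for $X$ without the term $a_n-a$. The difference $S_t=\Phi(t,X^n_t)-\Phi(t,X_t)$ satisfies $|X^n_t-X_t|\le2|S_t|$ and
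$$d|S_t|^2\le|S_t|^2\,dA^n_t+C|a_n-a|^2(t,X^n_t)\,dt+dM^n_t .$$
Here $M^n$ is a local martingale, and
$$A^n_t=C\int_0^t\big(1+G(s,X^n_s)^2+G(s,X_s)^2\big)\,ds .$$
By Krylov's estimate, $\sup_n\mathbb EA^n_\theta<\infty$, and for all stopping times $\vartheta\le\theta$,
$$\mathbb E\big[e^{-A^n_\vartheta}|S_\vartheta|^2\big]\le C\|a_n-a\|_{L^p}^2\to0 .$$
Stopping when $|S|$ first reaches a given level proves the required convergence. □

**Corollary 4.3** *Assume $(\mathbf H_b)$ and $(\mathbf H_f)$. Then $\mathcal R_{\rm ol}=\mathcal R_{\rm fb}$ if and only if $\det\sigma=0$.*

**Proof** By Theorem 4.1, it remains to treat invertible $\sigma$. Let $p$ lie in the support of the law of the uncontrolled state at time $T/2$. By $(\mathbf H_f)$, some $f_i(p)$ is nonzero. Put $Y=\chi f_i$, where $\chi$ is a smooth cutoff equal to $1$ near $p$, and
$$k(t,x)=\mathbf 1_{\{t>T/2\}}\tanh(x_1(T/2))\,Y(x(t)).$$
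This law uses only an existing input direction.

Suppose that $X=X^k\in\mathcal R_{\rm ol}$. Theorem 4.2 gives $k(t,X)=a(t,X_t)$ almost everywhere. For $t>T/2$, the pair $(X_{T/2},X_t)$ has a density, by (2) and Girsanov's theorem. The set
$$\{(y,z):\ Y(z)\ne0,\ \tanh(y_1)Y(z)=a(t,z)\}$$
is Lebesgue negligible. Thus $Y(X_t)=0$ almost surely for almost every $t>T/2$. By continuity, $Y(X_{T/2})=0$ almost surely, which contradicts the choice of $p$. □

### 4.3 Chance-Constrained Control Problems

The obstruction of Theorem 4.2 concerns the joint behaviour of the state and the disturbances. It disappears when only the law of the state matters.

**Theorem 4.4** *Assume $(\mathbf H_b)$, $(\mathbf H_f)$ and $\sigma\ne0$. Let $\Pi$ be a Borel probability measure on $\mathcal C$ whose marginal at time $0$ is the law of $x_0$. Then there are deterministic controls $u^n$ such that the probability of explosion tends to zero and $x^{u^n}$ converges in law to $\Pi$.*

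**Proof** Keep $\tau$, $t_j$, $\mathbb G$, $Q$, $\rho$ and the code (6). Under $\Pi$, the sequence $Q(x(t_j))$, $0\le j<n$, takes finitely many values. By the quantile transform, its law is reproduced by a recursion

$$
\xi_0=Q(x_0),\qquad \xi_{j+1}=G_j(\xi_0,\dots,\xi_j,N_j). \tag{12}
$$

Here the $N_j$ are independent standard normal variables, independent of $x_0$, and each $G_j$ is a step function of its last variable with finitely many jumps.

Choose $e\in\mathbb R^d$ with $|\sigma^\top e|=1$, and $s>0$ with $\tau/s\in\mathbb N$. At time $t_j$, reset the state to the code point $c$ of $(\xi_0,\dots,\xi_j)$. At the other multiples of $s$, round all coordinates to $\rho\mathbb Z$. At time $t_{j+1}$, recover $c$ by rounding, and apply (12) with
$$\tilde N_j=s^{-1/2}\,e\cdot\big(Z(t_{j+1}-)-c\big)$$
in place of $N_j$.

Fix $n$ and $\omega$. There are finitely many code points. For small $s$, the uncontrolled motion from any of them, over any interval of length $s$, stays at distance less than $\rho/2$. All roundings are then correct, and
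$$\tilde N_j=N_j+O(\sqrt s),\qquad N_j:=s^{-1/2}\,e\cdot\sigma(W_{t_{j+1}}-W_{t_{j+1}-s}).$$
These $N_j$ have the joint law required in (12). So $s$ can be chosen such that, with probability at least $1-1/n$, the preceding bounds hold and the computed sequence equals the one given by (12).

The linear interpolation of this sequence, kept constant after $t_{n-1}$, converges in law to $\Pi$. Its distance from $Z$ and the largest jump of $Z$ both tend to zero in probability. Proposition 3.1 completes the proof. □

**Theorem 4.5** *Assume $(\mathbf H_b)$ and $(\mathbf H_f)$.*

*(a) Suppose that $\det\sigma=0$, or that $\ell$ and $\Psi$ do not depend on $\omega$. Then the open-loop and feedback values of $(\mathcal P_0)$ coincide. The same holds for $(\mathcal P_1)$, which is feasible for the same levels $c$ in both classes.*

*(b) If $\det\sigma\ne0$, there is a random constraint function $\Psi$, with $\mathcal T=[0,T]$, such that some feedback law succeeds with probability one, while $\sup_u\mathcal J_1(x^u)<1$.*

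**Proof** (a) For each $\omega$, the successful paths form an open subset of $\mathcal C$, and the running reward is bounded and continuous on $\mathcal C$. Given a feedback law $k$, we therefore find controls with
$$\liminf_n\mathcal J_1(x^{u^n})\ge\mathcal J_1(X^k),\qquad \mathcal J_2(x^{u^n})\to\mathcal J_2(X^k).$$
If $\det\sigma=0$, this follows from Theorem 4.1 and Fatou's lemma. Otherwise it follows from Theorem 4.4 and the portmanteau theorem.

Conversely, let $u$ be given. Smoothing $u$ and cutting off the $f_i$ yields feedback laws whose states converge to $x^u$ wherever $x^u$ does not explode. By our convention on explosions, the lower limits of $\mathcal J_1$ and $\mathcal J_2$ along these states are at least their values at $x^u$. Since the constraint in $(\mathcal P_1)$ is strict, both assertions follow.

(b) Take $X=X^k\notin\mathcal R_{\rm ol}$ from the proof of Corollary 4.3. For some $\varepsilon>0$, every $u$ satisfies $\mathbb P(\|x^u-X\|\le\varepsilon)<1-\varepsilon$. Put $\Psi(t,x,\omega)=|x-X_t(\omega)|^2-\varepsilon^2$. □

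**Remark 4.1** Suppose that a cost $\frac\gamma2\|u\|_{L^2}^2$ is subtracted from the open-loop objective. In case (a), the optimal value then increases to the feedback value as $\gamma\downarrow0$, as one sees by exchanging two suprema.

### 4.4 Some Examples

**An uncertain state operator.** Consider the finite-dimensional model of [1], with a random matrix $A$ and with the control term replaced by a known nonlinear one:

$$
\dot x=A(\omega)x+E(\omega)+\sum_iu_i(t)f_i(x),\qquad x(0)=x_0(\omega). \tag{13}
$$

The parameter $\xi=(x_0,A,E)$ is $\mathcal F_0$-measurable and may have any law. Here a decision taken in advance does as well as one taken with full knowledge of $\xi$.

**Corollary 4.6** *Assume $(\mathbf H_f)$. For system (13), $\mathcal R_{\rm ol}$ consists of all continuous processes that start at $x_0$ and are almost surely equal to a measurable function of $\xi$. In particular, if $\Psi(x,z)$ is continuous in $x$ and Borel in $z$, then*
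$$\sup_u\ \mathbb P\big[\Psi(x^u(T),\xi)<0\big]=\mathbb P\Big[\inf_x\Psi(x,\xi)<0\Big].$$

**Proof** Every $x^u$ is a function of $\xi$, which gives one inclusion. Conversely, let $X$ be a process as in the statement, and put $\tau=T/n$. On $[0,\tau]$, let the control term take successively the values $0,e_1,\dots,e_d$, and call the resulting path $p$.

If two parameters produce the same $p$, then $(A-\tilde A)p+E-\tilde E=0$ on $[0,\tau]$. The jumps of $\dot p$ span $\mathbb R^d$, so $A=\tilde A$ and then $E=\tilde E$. The continuous map $\xi\mapsto p$ is thus injective, and $\xi$ is a Borel function of $p$.

Let $\tilde X$ equal $p$ on $[0,\tau]$, and afterwards interpolate $p(\tau),X_{2\tau},\dots,X_T$ linearly. Then $\tilde X\to X$ almost surely as $n\to\infty$. The control term $\frac{d}{dt}\tilde X-A\tilde X-E$ on $[\tau,T]$ is a Borel function of $p$ with values in $L^1$. It can be approximated in probability by finite sums $\sum_jv_j(p)\alpha_j(t)$, with $v_j$ bounded and Lipschitz and $\alpha_j$ bounded. These sums define feedback laws, so $\tilde X\in\mathcal R_{\rm fb}$. Theorem 4.1 gives $X\in\mathcal R_{\rm ol}$.

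For the last assertion, enumerate $\mathbb Q^d$. Follow the segment from $x_0$ to the first point $x$ with $\Psi(x,\xi)<0$, and stay at $x_0$ if there is none. □

**The capacity of the memory under white noise.** Let $b=0$, $\sigma=I$ and $x_0=0$, and fix $0<t_1<t_2<T$. Let $\zeta$ be a Borel function of $W_{t_1}$ that takes exactly $M\ge1$ values $\zeta_1,\dots,\zeta_M\in\mathbb R^d$, each with positive probability. For an invertible matrix $H$, consider

$$
X_t=HW_t+(t-t_2)_+\,\zeta . \tag{14}
$$

To follow $X$, the system has to remember $\zeta$ while it tracks $HW$ on $[t_1,t_2]$.

**Theorem 4.7** *Assume $(\mathbf H_f)$, and let $b=0$, $\sigma=I$ and $x_0=0$. The process (14) belongs to $\mathcal R_{\rm ol}$ if and only if $M\le|\det H|$.*

**Proof** *Necessity.* Let $X\in\mathcal R_{\rm ol}$. Cutting off the $f_i$ outside growing balls, we obtain diffusions $x^n$ of the form (4) that converge to $X$. Fix $t\in(t_1,t_2)$, $h=t_2-t$ and $\varepsilon,\eta>0$. For small $r>0$, the events
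$$\big\{|y_T-y_{t_2}-H(W_T-W_{t_2})-(T-t_2)\zeta_l|<r\big\},\qquad l=1,\dots,M,$$
are disjoint. By (4), they depend only on the path of $y$ on $[t_2,T]$. Let $\phi_{n,l}$ and $\bar\phi_{n,l}$ be the functions of Corollary 3.3 for their indicators. Then $\sum_l\bar\phi_{n,l}\le1$.

By the Markov property, $\phi_{n,l}(t,x^n_t)\to\mathbf 1_{\{\zeta=\zeta_l\}}$ in probability, and $x^n_t$ is good with probability tending to one. Since $t>t_1$, each event $\{\zeta=\zeta_l,\ |X_t|<\eta\}$ has positive probability. For large $n$ there are therefore good points $p_1,\dots,p_M$ with $|p_l|<\eta$ and $\phi_{n,l}(t,p_l)>1-\varepsilon$. Corollary 3.3 gives
$$M(1-2\varepsilon)\le|\det H|\sum_l\bar\phi_{n,l}(p_l)\le|\det H|\,\big(1+MC_H\,\eta/\sqrt h\big).$$
Let $\varepsilon,\eta\to0$.

*Sufficiency.* The set $\mathcal R_{\rm ol}$ is closed, and $H$ can be dilated slightly. So we may assume that $|\det H|=M(1+\kappa)^d$ with $\kappa>0$. Put $D=\operatorname{diag}(1,\dots,1,M)$ and $S=(1+\kappa)^{-1}D^{-1}H$.

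Since $|\det S|=1$, the matrix $S$ is a product of elementary shears and possibly a coordinate reflection. Replace each shear by the bijection $n_i\mapsto n_i+\lfloor cn_j\rfloor$ of $\mathbb Z^d$. This gives a bijection $\beta$ of $\mathbb Z^d$ with $\sup_n|\beta(n)-Sn|<\infty$.

For $\rho>0$, let $q_l(t)$ be an integer vector nearest to $(\rho(1+\kappa)D)^{-1}(t-t_2)_+\zeta_l$, and define
$$z(n,l,t)=\rho(1+\kappa)\big[D(\beta(n)+q_l(t))+l\,e_d\big]=\rho Hn+(t-t_2)_+\zeta_l+O(\rho).$$
For fixed $t$, distinct pairs $(n,l)\in\mathbb Z^d\times\{1,\dots,M\}$ give distinct points of $\rho(1+\kappa)\mathbb Z^d$. The open cubes of side $\rho(1+\kappa)$ centered at these points are thus disjoint.

Take reset times $s_j$ that include $0$ and $t_1$. At time $s_j$ we wish to place the state at
$$z(n,l,s_j)+W_{s_j}-\rho n .$$
Here $\rho n$ is a point of $\rho\mathbb Z^d$ nearest to $W_{s_j}$, while $l=1$ before $t_1$ and $\zeta_l=\zeta$ from $t_1$ on. If $W$ oscillates by less than $\rho\kappa/2$ on $[s_j,s_{j+1}]$, the state stays in its cube. Its position just before $s_{j+1}$ then determines $n$, $l$ and $W_{s_{j+1}}$. So the next desired position is a Borel function of the current one, and we take this function as the reset.

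As the mesh tends to zero, the oscillation condition holds on all intervals with probability tending to one. On that event, $\|Z-X\|\le C\rho$ once the mesh is below $\rho$. Let $\rho\to0$ and apply Proposition 3.1. □

For $M=1$ and $\zeta=0$, the theorem says that $\lambda W$, $\lambda\ne0$, is reachable exactly when $|\lambda|\ge1$. The zero process is reachable too, by Theorem 4.4. A deterministic control can thus suppress the noise, reverse it or double it, but it cannot halve it.

## 5 Conclusion

For generic nonlinear systems in dimension at least two, with two or more unconstrained inputs and additive noise, a control fixed in advance can imitate all bounded Lipschitz feedback laws with memory precisely when the white noise is degenerate. Under nondegenerate noise, a volume constraint rules out memory for states that follow the noise, although every path law can still be approached. When control effort is free, deciding before observing is therefore much less restrictive for nonlinear systems than the linear theory suggests.

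The main question left open is quantitative: how much control effort does a given accuracy require? It would also be of interest to treat state-dependent noise, uncertain control fields, and the infinite-dimensional state spaces of [1].
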